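# Competitive Prediction Under Unknown Noise: The Optimal Ratio for General Loss Functions

Claude

*Autonomous unpublished manuscript*

***Abstract*—A bounded individual signal is to be predicted from past samples corrupted by bounded i.i.d. additive noise, and the loss is charged against the clean signal. Under square error, the best of a class of predictors can be matched without knowing the noise distribution. We determine what replaces this guarantee for other losses. For every continuous loss and every closed family of candidate noise laws, a single-letter formula gives the smallest factor within which the best of finitely many predictors can be approached. Suppose the noise is known only to have zero mean and may be twice as large as the signal, and the loss vanishes exactly at correct predictions. Then the factor is one if and only if the loss is a Bregman divergence. For absolute error the factor is two, and it stays two when any finite number of nondegenerate noise moments is revealed. We then construct one polynomial-time predictor, using only the horizon and amplitude bounds, that attains the optimal amplitude-independent factor simultaneously for all convex error functions that vanish only at zero. For each power loss its remainder term is optimal up to a logarithm. The bounds extend, without computational efficiency, to linear and switching linear predictors with bounded weights.**

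***Index Terms*—Additive noise, Bregman divergence, competitive ratio, individual sequences, unknown channel, universal prediction.**

## I. Introduction

We study the sequential prediction of a deterministic signal $x[t]$, $|x[t]|\le A_x$, that is never observed. The predictor sees the past of $y[t]=x[t]+z[t]$, where $z[t]$ is independent identically distributed (i.i.d.) noise with $|z[t]|\le A_z$. Its prediction $\hat x[t]$ is charged the loss $\ell(\hat x[t],x[t])$. Since no clean samples are available, the noise cannot be measured separately. We ask how much must be known about it, and what is lost when that knowledge is missing.

With no model for the signal, performance is measured against $m$ competing algorithms with outputs $\hat x_j[t]$. We look for the smallest $\rho\ge1$ for which one can guarantee

$$E\Big[\sum_{t=1}^n\ell(\hat x[t],x[t])-\rho\min_j\sum_{t=1}^n\ell(\hat x_j[t],x[t])\Big]\le o(n),\tag{1}$$

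uniformly over signals, competitors and admissible noise laws. The case $\rho=1$ is vanishing regret.

Kozat and Singer [1] obtained vanishing regret for square error against finite, linear and switching linear classes. Their algorithms need no noise statistics beyond the zero mean, which sets them apart from the universal filters of [2], where the variance is used. They remark that their results carry over to several other losses from [3]. However, their argument uses the fact that noise adds the same amount to the expected square error of every predictor, and this fails for most losses. We obtain the following.

- Theorem 1 gives the optimal $\rho$ for every continuous loss and every closed family of noise laws on $[-A_z,A_z]$.
- Theorem 2 evaluates it. For unknown zero-mean noise with $A_z\ge2A_x$ and a loss that vanishes exactly on the diagonal, it is the worst-case price of predicting a random variable by its mean. It equals one only for Bregman divergences. For the loss $|x-\hat x|^q$, nondegenerate noise moments of order above $q$ are of no help. Unless $q$ is an even integer, no finite number of them gives vanishing regret.
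- Theorem 3 shows that, among convex functions of the error that vanish only at zero, the loss need not be known either. One algorithm attains the optimal amplitude-independent ratio for all of them and keeps logarithmic regret for square error.
- Theorem 4 extends this to the linear and switching classes of [1], with bounded weights.

Prediction of noisy individual sequences goes back to the binary setting of [4]. Unknown channels have been studied for denoising [5], [6], for online classification when some competitor is error-free [7], and for online learning from noisy inputs with repeated queries [8]. To our knowledge, the optimal ratio in (1) has not been determined before.

Several of our tools are borrowed. Lemma 1 is a form of defensive forecasting [9], [10]. Responding to a calibrated forecast of the observation law is a method from partial monitoring [11], [12], where the benchmark is the worst case consistent with the observations instead of the actual clean loss. Serving many losses with one forecast, and reducing them to threshold tests, are ideas from omniprediction [13], [14], where the scored outcome is observed. That the mean is optimal only for Bregman losses is classical [15], [16], and the constants in (7) are known as re-centering constants [17], [18]. An optimal factor of two also arises in density estimation under total variation [19]. Our contributions are the exact ratio, its dependence on knowledge of the noise, and its simultaneous attainment through the monotone multiplier of Lemma 2.

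Section II contains the four theorems and their proofs. Section III works out examples, and Section IV concludes.

## II. Prediction Under Unknown Noise

Let $A_x,A_z>0$, $\mathcal X=[-A_x,A_x]$ and $A_y=A_x+A_z$. At time $t$, the algorithm has seen $y[1],\dots,y[t-1]$ and the competitors' outputs up to time $t$. It knows $n$, $A_x$ and $A_z$, and it may randomize. A competitor may depend on the past observations and on the entire clean signal.¹

All our algorithms use the following forecasting rule. Let $S$ be a compact convex subset of a Hilbert space, and let $v[t]$ be observations whose conditional means $s[t]$, given the past, lie in $S$. Finitely many *tests* are given, with initial weights $w_i>0$ summing to at most one. Before time $t$, test $i$ announces a continuous map $g_{i,t}$ from $S$ to the Hilbert space. Put

$$a_{i,t}=\langle g_{i,t}(\hat s[t]),\,v[t]-\hat s[t]\rangle,\qquad W_i[t]=w_i\prod_{\tau\le t}(1+a_{i,\tau}).$$

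With $V_t=\sum_iW_i[t-1]\,g_{i,t}$, choose the forecast $\hat s[t]\in S$ so that

$$\langle V_t(\hat s[t]),\,s-\hat s[t]\rangle\le0\quad\text{for all }s\in S.\tag{2}$$

Any fixed point of $s\mapsto\mathrm{Proj}_S(s+V_t(s))$ satisfies (2), and one exists by Schauder's theorem.

*Lemma 1:* Suppose $|a_{i,t}|\le b_{i,t}\le1/2$, where $b_{i,t}$ is determined by the past. With probability at least $1-\delta$, for every $i$,

$$\sum_{t=1}^n\langle g_{i,t}(\hat s[t]),\,s[t]-\hat s[t]\rangle\le\frac32\sum_{t=1}^nb_{i,t}^2+2\ln\frac2{w_i\delta}.\tag{3}$$

*Proof of Lemma 1:* Let $L_i=\ln(2/(w_i\delta))$. By (2), $\sum_iW_i[t]$ is a nonnegative supermartingale, so $\sum_iW_i[n]\le2/\delta$ with probability at least $1-\delta/2$. Since $\ln(1+a)\ge a-a^2$ for $|a|\le1/2$, this gives $\sum_ta_{i,t}\le\sum_tb_{i,t}^2+L_i$ for every $i$.

The $t$th term on the left of (3) is the conditional mean $\bar a_{i,t}$ of $a_{i,t}$. By Hoeffding's lemma, $\exp\sum_t(\bar a_{i,t}-a_{i,t}-b_{i,t}^2/2)$ has mean at most one. Hence, with probability at least $1-\delta/2$, every $i$ satisfies $\sum_t(\bar a_{i,t}-a_{i,t})\le\frac12\sum_tb_{i,t}^2+L_i$. Adding the two bounds gives (3). □

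¹ Sets of probability laws carry the weak topology, $*$ denotes convolution, and $\delta_a$ is the point mass at $a$. For a sequence $e$, $\|e\|_q=(\frac1n\sum_t|e[t]|^q)^{1/q}$. Solutions of (2) are selected measurably, which is possible because they form a nonempty compact set depending measurably on the past.

### A. Arbitrary Loss and Noise Family

Let predictions lie in a compact metric space $\mathcal D$, and let $\ell:\mathcal D\times\mathcal X\to[0,\infty)$ be continuous. The algorithm knows only that the noise law $\nu$ belongs to a nonempty closed family $\mathcal N$ of laws on $[-A_z,A_z]$. For laws $\alpha$ on $\mathcal D$ and $P$ on $\mathcal X$, write

$$\ell(\alpha,P)=\iint\ell\,d\alpha\,dP,\qquad \ell^*(P)=\min_{b\in\mathcal D}\ell(\delta_b,P).$$

Call $P_1,\dots,P_r$ *confusable* if $P_1*\nu_1=\dots=P_r*\nu_r$ for some $\nu_i\in\mathcal N$. Call them *$\rho$-compatible* if a single $\alpha$ satisfies $\ell(\alpha,P_i)\le\rho\,\ell^*(P_i)$ for all $i$. Define

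$$C(\ell,\mathcal N)=\min\{\rho\ge1:\text{ every finite confusable family is $\rho$-compatible}\},\tag{4}$$

with value $\infty$ if there is no such $\rho$. The minimum is attained because the laws $\alpha$ form a compact set.

*Theorem 1:* Let $1\le\rho<\infty$.

(a) Suppose $\rho\ge C(\ell,\mathcal N)$. For every $\epsilon>0$ there are an algorithm and a constant $K$, independent of $m$ and $n$, such that the left side of (1) is at most $\epsilon n+K\sqrt{n\ln(2mn)}$ for all signals, all $m$ competitors and all $\nu\in\mathcal N$.

(b) Suppose $\rho<C(\ell,\mathcal N)$. There are $\gamma>0$ and finitely many constant competitors such that, for every $n$ and every algorithm, the left side of (1) is at least $\gamma n$ for some signal and some $\nu\in\mathcal N$.

Letting $\epsilon$ decrease slowly with $n$, we see that (1) is achievable exactly when $\rho\ge C(\ell,\mathcal N)$. If the noise law is known, confusable laws have the same moments and therefore coincide, so $C=1$. Any ratio above one is thus caused by ignorance of the noise law.

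*Proof of Theorem 1:* For (b), take a confusable family that is not $\rho$-compatible. By compactness there is a $\gamma>0$ with

$$\max_i\,[\ell(\alpha,P_i)-\rho\,\ell^*(P_i)]\ge\gamma\quad\text{for all }\alpha.\tag{5}$$

Let competitor $i$ always output a point attaining $\ell^*(P_i)$. In scenario $i$, draw the signal i.i.d. from $P_i$ and the noise from $\nu_i$. The observations have the same law in all scenarios, so the time average $\alpha$ of the laws of $\hat x[t]$ does not depend on $i$. Also $\hat x[t]$ is independent of $x[t]$. In scenario $i$, the algorithm therefore has expected loss $n\ell(\alpha,P_i)$, and competitor $i$ has expected loss $n\ell^*(P_i)$. Choose $i$ by (5), and fix a realization of the signal that is at least as bad as the average.

For (a), define the square-summable sequence $\phi(y)=(2^{-d}(y/A_y)^d)_{d\ge1}$. For a law $Q$ on $[-A_y,A_y]$, put $\phi(Q)=\int\phi\,dQ$. This map is continuous and injective, and its image $S$ is compact and convex.

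Fix $s\in S$ and consider the laws $P$ with $\phi(P*\nu)=s$ for some $\nu\in\mathcal N$. Any finitely many of them are confusable. By compactness, one $\alpha_s$ satisfies $\ell(\alpha_s,P)\le\rho\ell^*(P)$ for all of them. The pairs $(P,\nu)$ with $\ell(\alpha_s,P)-\rho\ell^*(P)\ge\epsilon$ form a compact set on which $\phi(P*\nu)\ne s$. Hence there is an $R_s>0$ such that

$$\ell(\alpha_s,P)\le\rho\,\ell^*(P)+\epsilon+R_s\,|\phi(P*\nu)-s|\tag{6}$$

for all $P$ and all $\nu\in\mathcal N$.

Cover $S$ by finitely many open balls with centers $s_i$ and radii $\epsilon/R_{s_i}$. Let $h_i$ be a subordinate continuous partition of unity, and let $R=\max_iR_{s_i}$. Choose $d_0$ so that the coordinates beyond $d_0$ of any difference of points of $S$ have norm at most $\epsilon/R$. Partition $\mathcal D$ into finitely many Borel cells, on each of which $\ell(\cdot,x)$ varies by at most $\epsilon$ for every $x$.

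Run (2) with $v[t]=\phi(y[t])$, so that $s[t]=\phi(\delta_{x[t]}*\nu)$. Use the equally weighted tests

$$\pm\eta\,h_i(s)\,\mathbf 1\{\hat x_j[t]\in D\}\,\boldsymbol e_d$$

for all $i$, $j$, cells $D$ and $d\le d_0$, where $\boldsymbol e_d$ is the $d$th unit vector. To predict, draw $i$ with probability $h_i(\hat s[t])$ and then draw $\hat x[t]$ from $\alpha_{s_i}$.

There are $K_0m$ tests, with $K_0$ independent of $m$ and $n$. Put $L=\ln(2K_0mn)$ and $\eta=\min(1/2,\sqrt{L/n})$. For given $i,j,D$, write $\omega_t=h_i(\hat s[t])\mathbf 1\{\hat x_j[t]\in D\}$. Lemma 1 with $b=\eta$ shows that, with probability at least $1-1/n$, the first $d_0$ coordinates of all the sums $\sum_t\omega_t(s[t]-\hat s[t])$ have magnitude at most $4\sqrt{nL}$. (For $L>n/4$ this is trivial.)

Suppose $\Omega=\sum_t\omega_t>0$, and let $P=\Omega^{-1}\sum_t\omega_t\delta_{x[t]}$. Because $\nu$ does not change with time, $\Omega\,\phi(P*\nu)=\sum_t\omega_ts[t]$. Therefore

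$$\Omega\,|\phi(P*\nu)-s_i|\le\frac{\Omega\epsilon}{R_{s_i}}+\frac{\Omega\epsilon}R+4d_0\sqrt{nL}.$$

Also $\Omega\,\ell^*(P)\le\sum_t\omega_t(\ell(\hat x_j[t],x[t])+\epsilon)$. Substituting both bounds in (6) gives

$$\sum_t\omega_t\,\ell(\alpha_{s_i},\delta_{x[t]})\le\rho\sum_t\omega_t\,\ell(\hat x_j[t],x[t])+(3+\rho)\epsilon\Omega+4Rd_0\sqrt{nL}.$$

Sum over $i$ and $D$, with $j$ the best competitor. The left side becomes the algorithm's loss averaged over its own randomization, and the values of $\Omega$ add up to $n$. The exceptional event contributes at most $\max\ell$ to the expectation. Rescaling $\epsilon$ completes the proof. □

### B. Noise With Known Moments

From now on $\mathcal D=\mathcal X$. A *Bregman divergence* is a loss $\ell(a,x)=F(x)-F(a)-F'(a)(x-a)$ with $F$ strictly convex and continuously differentiable. A vector of the first $k$ noise moments is *nondegenerate* if it is interior to the set of moment vectors of laws on $[-A_z,A_z]$. This holds for the moments of any law with a density, and for a zero mean when $k=1$.

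*Theorem 2:* (a) Let $\mathcal N$ consist of all zero-mean laws on $[-A_z,A_z]$, with $A_z\ge2A_x$. Let $\ell$ be continuous, with $\ell(a,x)=0$ exactly when $a=x$. Then

$$C(\ell,\mathcal N)=\sup_X\frac{E\,\ell(EX,X)}{\min_bE\,\ell(b,X)},$$

where $X$ ranges over nonconstant random variables in $\mathcal X$. This equals one if and only if $\ell$ is a Bregman divergence.

(b) Let $\ell(a,x)=|x-a|^q$ with $1\le q<\infty$, and let $A_x,A_z>0$ be arbitrary. Let $\mathcal N$ consist of all laws on $[-A_z,A_z]$ with a prescribed nondegenerate vector of first $k$ moments. Then $C(\ell,\mathcal N)$ is a number $\Gamma_k(q)$ depending only on $k$ and $q$, and:

1. $\Gamma_1(1)=2$, and for $q>1$,
$$\Gamma_1(q)=\max_{0\le\beta\le1}\big(\beta^{q-1}+(1-\beta)^{q-1}\big)\big(\beta^{\frac1{q-1}}+(1-\beta)^{\frac1{q-1}}\big)^{q-1};\tag{7}$$
2. $\Gamma_k(q)=\Gamma_{\lfloor q\rfloor}(q)$ for all $k\ge\lfloor q\rfloor$;
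3. $\Gamma_k(q)=1$ if and only if $q$ is an even integer and $k\ge q-1$.

Part (a) marks how far the noise-blind guarantee of [1] extends. Part (b) exhibits a discontinuity. For absolute error the ratio is two with any finite number of nondegenerate moments, and it is one with the full noise law.

*Proof of Theorem 2:* For (a), confusable laws share a mean $\mu$, so the choice $\alpha=\delta_\mu$ gives the upper bound. Conversely, any $X$ with mean $\mu$ is confusable with the constant $\mu$: use zero noise for the former, and noise distributed as $X-\mu$ for the latter. Since $\ell^*(\delta_\mu)=0$, compatibility forces $\alpha=\delta_\mu$. This proves the formula.

For a Bregman divergence, $E\ell(b,X)-E\ell(\mu,X)=\ell(b,\mu)\ge0$, so $C=1$. We include the converse (cf. [15], [16]) because only continuity is assumed here. Suppose the mean is always optimal. Let $\sigma$ be a finitely supported signed measure that annihilates affine functions, and let $a_0$ be interior to $\mathcal X$. For small $\theta>0$ there is a law $Q$ with mean $a_0$ and $Q\ge\theta(|\sigma|+\delta_{A_x}+\delta_{-A_x})$.

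Put $\zeta=(\delta_{A_x}-\delta_{-A_x})/(2A_x)$. For $a$ near $a_0$, the measures $Q+(a-a_0)\zeta\pm\theta\sigma$ are laws with mean $a$. With $\Delta=\ell(a_0,\cdot)-\ell(a,\cdot)$, optimality of the mean gives

$$\int\Delta\,d(Q\pm\theta\sigma)\le0\le\int\Delta\,d\big(Q+(a-a_0)\zeta\mp\theta\sigma\big).$$

Hence $2\theta|\int\Delta\,d\sigma|\le(a-a_0)\int\Delta\,d\zeta=o(|a-a_0|)$. So $\int\ell(a,\cdot)\,d\sigma$ has zero derivative in $a$ and is constant.

As $\sigma$ was arbitrary, $\ell(a,\cdot)$ differs from $F=\ell(0,\cdot)$ by an affine function. Thus $\ell(a,x)=F(x)-F(a)-G(a)(x-a)$ with $G$ continuous. Positivity off the diagonal makes $F$ strictly convex with subgradient $G$, and continuity gives $G=F'$. This completes the proof of (a). □

For (b), define $\Gamma_k(q)$ as the least $\rho\ge1$ such that every finite family of compactly supported laws on $\mathbb R$ with common first $k$ moments is $\rho$-compatible. Compatibility is invariant under scaling, and $\alpha$ may always be clipped to an interval containing the supports. The moments of $P*\nu$ and $\nu$ determine those of $P$ recursively. Confusable laws therefore share $k$ moments, and $C\le\Gamma_k(q)$.

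Conversely, let $P_1,\dots,P_r$ share $k$ moments, and scale them into $[-\epsilon,\epsilon]$. Put

$$\nu_i=\nu'*P_1*\cdots*P_{i-1}*P_{i+1}*\cdots*P_r.$$

Neither $P_i*\nu_i$ nor the first $k$ moments of $\nu_i$ depend on $i$. The moments that $\nu'$ must have for $\nu_i$ to have the prescribed ones tend to the prescribed vector as $\epsilon\to0$. By nondegeneracy, for small $\epsilon$ they are attained by a law $\nu'$ on $[-A_z+r\epsilon,A_z-r\epsilon]$. Then $\nu_i\in\mathcal N$ and the scaled family is confusable. Hence $C=\Gamma_k(q)$.

*Claim 1.* As in (a), $\Gamma_1(q)$ is the least $\rho$ with $E|U|^q\le\rho E|U-b|^q$ for all $b$ and all bounded zero-mean $U$. This condition is linear in the law of $U$, and every zero-mean law is a mixture of zero-mean laws on at most two points. By scaling, we may take $U=1-\beta$ with probability $\beta$ and $U=-\beta$ otherwise. Then

$$E|U|^q=\beta(1-\beta)\big(\beta^{q-1}+(1-\beta)^{q-1}\big).$$

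The minimum of $E|U-b|^q$ over $b$ is $\min(\beta,1-\beta)$ for $q=1$. For $q>1$ it is $\beta(1-\beta)\big(\beta^{1/(q-1)}+(1-\beta)^{1/(q-1)}\big)^{1-q}$. Taking the ratio proves the claim.

*Claim 2.* Let $k>k_0=\lfloor q\rfloor$. Clearly $\Gamma_k\le\Gamma_{k_0}$. If $1\le\rho<\Gamma_{k_0}$, some family on $[-1,1]$ with $k_0$ common moments satisfies (5). Scaling it by $\epsilon$ gives laws $P_i^\epsilon$ that satisfy (5) with margin $\gamma\epsilon^q$.

Let $Q$ be uniform on $k+1$ fixed points of $[-1,1]$. Let $\sigma_i$ be the signed measure on these points whose moments of orders $0,\dots,k_0$ vanish and whose moments of orders $k_0+1,\dots,k$ equal those of $P_i^\epsilon$. Its masses are $O(\epsilon^{k_0+1})$. For a suitable $\theta=O(\epsilon^{k_0+1})$, the measures

$$(1-\theta)(P_i^\epsilon-\sigma_i)+\theta Q$$

are therefore laws with $k$ common moments. They are within $O(\epsilon^{k_0+1})=o(\epsilon^q)$ of $P_i^\epsilon$ in total variation. For small $\epsilon$ the margin stays positive, so $\rho<\Gamma_k$.

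*Claim 3.* If $q$ is even and $k\ge q-1$, then $E(X-a)^q-EX^q$ depends on $X$ only through its first $k$ moments. Laws sharing these moments share a minimizer, so $\Gamma_k=1$. The case $q=1$ follows from Claims 1 and 2.

In the remaining cases, $q>1$ and $|x|^{q-1}\mathrm{sgn}\,x$ is not a polynomial of degree at most $k$. Some finitely supported signed measure $\sigma$ annihilates all such polynomials but not this function. Take a finitely supported symmetric law $P\ge\theta|\sigma|$ with $\theta>0$. The unique optimal prediction for $P$ is $0$, which is not optimal for $P+\theta\sigma$. These two laws share $k$ moments and are not 1-compatible. □

### C. Finite Competition Class With Unknown Loss

We now consider losses $\Phi(x-a)$, where $\Phi:\mathbb R\to[0,\infty)$ is convex and vanishes only at $0$. Put

$$\Gamma(\Phi)=\sup_U\frac{E\,\Phi(U)}{\min_bE\,\Phi(U-b)},$$

where $U$ ranges over bounded nonconstant zero-mean variables. By Theorems 1 and 2(a), no ratio below $\Gamma(\Phi)$ is achievable for all amplitude bounds under unknown zero-mean noise. For $\Phi=|\cdot|^q$ we have $\Gamma(\Phi)=\Gamma_1(q)$, and no smaller ratio is achievable for any amplitude bounds.

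The following algorithm does not use $\Phi$. Let $n\ge2$, $B=2A_x+A_z$ and $h=2A_x/n$. For $i=1,\dots,n$, define the ramps

$$\psi_i(u)=\min\{1,\max\{0,\,u/h-i+1\}\},\qquad\psi_{-i}(u)=-\psi_i(-u).$$

Give the competitors prior weights $\pi_j>0$ summing to at most one, for example $\pi_j=1/m$. Let $\tilde x_j[t]$ be $\hat x_j[t]$ clipped to $\mathcal X$. Associate with competitor $j$ the tests

$$-\frac{2^{-l}}B\,\psi_{\pm i}(s-\tilde x_j[t])\qquad\text{and}\qquad-\frac{s-\tilde x_j[t]}{3B^2},\tag{8}$$

for $1\le i\le n$ and $1\le l\le\lceil\log_2n\rceil$. There are at most $2n^2$ of them, and each receives initial weight $\pi_j/(2n^2)$.

Run (2) with $S=\mathcal X$ and $v[t]=y[t]$, and output $\hat x[t]=\hat s[t]$. Here $V_t$ is continuous, piecewise linear and nonincreasing, with $V_t(-A_x)\ge0\ge V_t(A_x)$, so we simply take a zero of $V_t$. The algorithm is deterministic and needs $O(mn)$ arithmetic operations per sample, up to logarithmic factors.

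*Theorem 3:* Let $z[t]$ be any noise with $|z[t]|\le A_z$ and zero mean given the past. Let $L_j=\ln(4n^2/(\pi_j\delta))$. With probability at least $1-\delta$, the following three bounds hold simultaneously for all $j$.

For every $\Phi$ as above with $\Gamma(\Phi)<\infty$, whose Lipschitz constant on $[-4A_x,4A_x]$ is $\Lambda$,

$$\sum_{t=1}^n\Phi(x[t]-\hat x[t])\le\Gamma(\Phi)\Big[\sum_{t=1}^n\Phi(x[t]-\hat x_j[t])+17\Lambda B\sqrt{nL_j}\Big].\tag{9}$$

For square error,

$$\sum_{t=1}^n(x[t]-\hat x[t])^2\le\sum_{t=1}^n(x[t]-\hat x_j[t])^2+12B^2L_j.\tag{10}$$

For every $1\le q<\infty$, with $K_q$ depending only on $q$,

$$\|x-\hat x\|_q\le\Gamma_1(q)^{1/q}\,\|x-\hat x_j\|_q+K_qB\Big(\frac{L_j}n\Big)^{1/\max(2,q)}.\tag{11}$$

Conversely, let $2\le m\le2^n$ and $1\le q<\infty$. There are $m$ competitors and a zero-mean i.i.d. noise bounded by $A_z$ with the following property. For every algorithm, some signal that one competitor predicts exactly has

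$$E\|x-\hat x\|_q\ge c\,\min(A_x,A_z)\Big(\frac{\ln m}n\Big)^{1/\max(2,q)},\tag{12}$$

where $c>0$ is an absolute constant.

Thus a single sequence of predictions has the optimal leading constant for every $q$. For fixed $q$ and amplitudes, with $\pi_j=1/m$ and $\delta=1/n$, the remainder in (11) has optimal order except that $\ln m$ is replaced by $\ln(mn)$.

The proof rests on a pointwise form of the inequality defining $\Gamma(\Phi)$. Its multiplier is monotone, which is why the same ramps serve every loss.

*Lemma 2:* Let $\Gamma=\Gamma(\Phi)<\infty$. There is a nondecreasing function $\kappa$, with $\kappa(0)=0$ and $|\kappa(u)|\le\Gamma\Phi(2u)/|u|$ for $u\ne0$, such that

$$\Phi(e)\le\Gamma\,\Phi(e+u)-\kappa(u)\,e\quad\text{for all }e,u\in\mathbb R.\tag{13}$$

For $\Phi=|\cdot|^q$, one can take $\kappa(u)=\kappa(1)|u|^{q-1}\mathrm{sgn}\,u$.

*Proof of Lemma 2:* For $u=0$, (13) holds because $\Gamma\ge1$. For $u>0$, define

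$$\kappa(u)=\sup_{s>0}\frac{\Phi(-s)-\Gamma\,\Phi(u-s)}s.$$

This gives (13) for $e<0$, and the case $e=0$ is trivial. For $e,s>0$, apply the definition of $\Gamma$ to the zero-mean law on $\{-s,e\}$, with $b=-u$. After rearranging,

$$\frac{\Phi(-s)-\Gamma\,\Phi(u-s)}s\le\frac{\Gamma\,\Phi(u+e)-\Phi(e)}e.$$

Taking the supremum over $s$ gives (13) for $e>0$. The choice $e=u$ gives the upper bound on $\kappa(u)$, and the choice $s=u$ shows that $\kappa(u)\ge0$.

For $u'>u$ and $s>0$, put $s'=s+u'-u$. Convexity gives $\Phi(-s')/s'\ge\Phi(-s)/s$. Moreover,

$$\frac{\Phi(u'-s')}{s'}=\frac{\Phi(u-s)}{s'}\le\frac{\Phi(u-s)}s.$$

Hence $\kappa(u')\ge\kappa(u)$. Negative $u$ is treated by reflection, and the last assertion follows from homogeneity. □

*Proof of Theorem 3:* Since $|y[t]-\hat x[t]|\le B$, Lemma 1 applies to the tests (8), with $s[t]=x[t]$. Work on its event and fix $j$. Write $L=L_j\ge1$, $e_t=x[t]-\hat x[t]$ and $u_t=\hat x[t]-\tilde x_j[t]$. Then $e_t+u_t=x[t]-\tilde x_j[t]$, and clipping does not increase the competitor's loss.

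For the linear test we may take $b=|u_t|/(3B)$, and (3) becomes

$$-\sum_tu_te_t\le\tfrac12\sum_tu_t^2+6B^2L.$$

Together with $e_t^2=(e_t+u_t)^2-u_t^2-2u_te_t$, this proves (10).

Next, let $\psi$ be a ramp, and let $N_\psi$ count the times at which $\psi(u_t)\ne0$. We claim that

$$-\sum_t\psi(u_t)e_t\le4B\sqrt{N_\psi L}.\tag{14}$$

If $N_\psi\le4L$, this follows from $|e_t|\le B$. Otherwise, choose $l$ so that $2^{-l}$ lies between $\sqrt{L/N_\psi}$ and twice that number. Then (3) bounds the left side by $B(\frac32\,2^{-l}N_\psi+2^{l+1}L)\le4B\sqrt{N_\psi L}$.

Let $\tilde\kappa$ be the linear interpolant of $\kappa$ at the multiples of $h$. Since $\kappa$ is nondecreasing, on $[-2A_x,2A_x]$ we have

$$\tilde\kappa=\sum_{1\le|i|\le n}\Delta_i\psi_i,\qquad\Delta_i\ge0,\qquad\sum_i\Delta_i=\kappa(2A_x)-\kappa(-2A_x)\le4\Gamma\Lambda.$$

Averaging (13) over the two grid points adjacent to $u_t$ gives

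$$\Phi(e_t)\le\Gamma\Phi(e_t+u_t)+\Gamma\Lambda h-\tilde\kappa(u_t)e_t.$$

Summing over $t$ and using (14), we obtain

$$\sum_t\Phi(e_t)\le\Gamma\sum_t\Phi(e_t+u_t)+2A_x\Gamma\Lambda+4B\sqrt L\sum_i\Delta_i\sqrt{N_{\psi_i}}.\tag{15}$$

Since $N_{\psi_i}\le n$, this proves (9).

We turn to (11). The case $q=2$ follows from (10), so let $q\ne2$. Below, $\lesssim$ hides constants that depend only on $q$. Put

$$\mathcal E=\|e\|_q,\quad\mathcal R=\Gamma^{1/q}\|e+u\|_q,\quad\mathcal U=\|u\|_q,\quad\tau=B(L/n)^{1/\max(2,q)}.$$

We may assume $\mathcal E>\max(\mathcal R,\tau)$. Then $\mathcal U\le2\mathcal E$ by the triangle inequality, and $L<n$ because $\mathcal E\le B$.

If $i\ge2$ and $\theta\in[(i-1)h,ih]$, then $\psi_{\pm i}(u)\ne0$ implies $|u|>\theta/2$. Markov's inequality therefore gives

$$\sum_i\Delta_i\sqrt{N_{\psi_i}/n}\lesssim h^{q-1}+(q-1)\int_0^{2A_x}\theta^{q-2}\min\{1,(2\mathcal U/\theta)^{q/2}\}\,d\theta.$$

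The integral term is $\lesssim\mathcal U^{q-1}$ for $q<2$, and $\lesssim B^{q/2-1}\mathcal U^{q/2}$ for $q>2$. We also have $h\le\tau$, $B^q/n\le\tau^q$ and $B\sqrt{L/n}\le\tau$. Dividing (15) by $n$ yields

$$\mathcal E^q-\mathcal R^q\lesssim\tau^q+\begin{cases}\tau\,\mathcal E^{q-1},&q<2,\\ \tau^{q/2}\mathcal E^{q/2},&q>2.\end{cases}$$

In both cases the right side is $\lesssim\tau\mathcal E^{q-1}$, because $\tau<\mathcal E$. The left side is at least $\mathcal E^{q-1}(\mathcal E-\mathcal R)$. Hence $\mathcal E-\mathcal R\lesssim\tau$, which is (11). This completes the proof of the upper bounds. □

For (12), let $d=\lfloor\log_2m\rfloor$. Consider the $2^d$ signals that equal $+a$ or $-a$ on each of $d$ consecutive blocks of length $T$ and vanish afterwards. Take these as the competitors, repeating some if necessary, and draw the signal uniformly from them.

For $q>2$, take $T=1$, $a=A_x$ and zero noise. Each of the first $d$ samples has $E|e_t|\ge A_x$, so $E\|e\|_q\ge A_x(d/n)^{1/q}$.

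For $q\le2$, take $T=\lfloor n/d\rfloor$ and $a=\min(A_x,A_z)/(2\pi\sqrt T)$. Let the noise have density $f(z)=A_z^{-1}\cos^2(\pi z/(2A_z))$ on $[-A_z,A_z]$. The derivative of $\sqrt f$ has $L^2$ norm $\pi/(2A_z)$, so

$$\int\big(\sqrt{f(z-a)}-\sqrt{f(z+a)}\big)^2dz\le\frac1{4T}.$$

By subadditivity of squared Hellinger distance, the two laws of a block of observations are within $1/2$ in total variation. The other blocks are independent of its sign. Thus $E|e_t|\ge a/2$ at each of $dT\ge n/2$ times, and $E\|e\|_q\ge E\|e\|_1\ge a/4$.

In both cases, some fixed signal is at least as bad as the average. Since $d\ge\frac12\ln m$, (12) follows. □

### D. Linear and Switching Linear Prediction

Let $\boldsymbol y[t-1]=(y[t-1],\dots,y[t-p])^T$, with $y[t]=0$ for $t\le0$. A switching linear predictor divides $\{1,\dots,n\}$ into $r+1$ segments and outputs $\boldsymbol w_i^T\boldsymbol y[t-1]$ on the $i$th. We require $\boldsymbol w_i\in[-A_w,A_w]^p$ for a given $A_w>0$. The case $r=0$ is the class of fixed linear predictors.

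Put $M=(1+npA_wA_y/A_x)^p$. Choose a grid of at most $M$ weight vectors that approximates every admissible vector within $A_x/(npA_y)$ in each coordinate. Run the algorithm of Theorem 3 on all switching predictors with weights in this grid, assigning prior weight $(nM)^{-(r+1)}$ to each one with $r$ switches. This algorithm is not computationally efficient.

*Theorem 4:* Under the noise assumptions of Theorem 3, with probability at least $1-\delta$, the bounds (9)–(11) hold simultaneously against all switching linear predictors and all $r<n$, with

$$L_j\ \text{ replaced by }\ (r+1)\ln(nM)+\ln(4n^2/\delta).$$

The constants $17$ and $12$ become $18$ and $13$, and $K_q$ is enlarged.

Conversely, let $1\le\rho<\Gamma(\Phi)$. There are amplitude bounds, an order $p$ and a $\gamma'>0$ with the following property. For all large $n$ and every algorithm, there are a signal, a zero-mean i.i.d. noise and a fixed admissible $\boldsymbol w$ for which the algorithm's expected loss exceeds $\rho$ times that of $\boldsymbol w$ by at least $\gamma'n$. For power losses, the amplitude bounds may be prescribed arbitrarily.

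The first part allows the weights, the switching times and the loss to be chosen after both the clean and the noisy signal have been seen.

*Proof of Theorem 4:* At most $n^rM^{r+1}$ grid predictors have $r$ switches, so the prior weights sum to at most one. Rounding the weights to the grid changes each clipped prediction by at most $A_x/n$. This changes the competitor's total loss by at most $\Lambda A_x$, its total square error by at most $4A_x^2\le B^2$, and its error norm by at most $A_x/n$. Theorem 3 now gives the first part.

For the converse, choose a bounded zero-mean $U$ with $E\Phi(U)>\rho\min_bE\Phi(U-b)$, and choose $\mu>0$. Take the amplitude bounds large enough to contain $\mu+U$ and $U$. For a power loss, scale $\mu$ and $U$ down instead. Clipping the algorithm's output to $\mathcal X$ only helps it.

The law of $\mu+U$ and $\delta_\mu$ are confusable but not $\rho$-compatible. The proof of Theorem 1(b) therefore gives a margin $\gamma$ against two constants $b_1,b_2$. In both scenarios the observations are i.i.d. with mean $\mu$. Replace the constant $b_i$ by

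$$\boldsymbol w=\frac{b_i}{\mu p}(1,\dots,1)^T,$$

which is admissible for large $p$. For $t>p$, its output is bounded and has mean $b_i$ and variance $O(1/p)$. For large $p$, its expected loss per sample thus exceeds that of $b_i$ by at most $\gamma/(2\rho)$. The first $p$ samples contribute a constant, so $\gamma'=\gamma/4$ suffices. □

## III. Examples

We first show the source of the factor two for absolute error. Let $A_x,A_z\ge1$ and $\beta<1/2$, and suppose the observations are independent bits with mean $\beta$. They may be the constant signal $\beta$ plus zero-mean noise. The competitor that outputs $\beta$ then has no loss, so any algorithm with a finite ratio must output nearly $\beta$ most of the time. The same observations may also be a noiseless binary signal. The algorithm then pays about $2\beta(1-\beta)$ per sample, while the competitor that outputs $0$ pays $\beta$. The ratio tends to two as $\beta\to0$.

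Next, the square-error mixture of [1] has no finite ratio under absolute error, even without noise. Let $x[t]=1$ when $t$ is a multiple of $T$, and $x[t]=0$ otherwise. Take $\hat x_1[t]=0$ and $\hat x_2[t]=x[t]-1/(2\sqrt T)$. Their mean square errors tend to $1/T$ and $1/(4T)$, so the mixture converges to the second competitor. Its absolute error is asymptotically $\sqrt T/2$ times that of the first. The algorithm of Theorem 3 stays within a factor two of the first competitor in absolute error, and within logarithmic regret of the second in square error.

Finally, Theorem 2(b) gives the following values for power losses.

| $q$ | Optimal ratio when only the mean is known | Nondegenerate noise moments needed for ratio one |
|---|---|---|
| 1 | 2 | no finite number suffices |
| 2 | 1 | 1 |
| 3 | ≈ 1.316 | no finite number suffices |
| 4 | ≈ 2.155 | 3 |

## IV. Conclusion

We determined the optimal competitive ratio for predicting a bounded individual signal in bounded i.i.d. noise, for every continuous loss and every closed family of noise laws. Among losses that vanish exactly at correct predictions, and for $A_z\ge2A_x$, ignorance of a zero-mean noise law is free precisely for Bregman divergences. For convex functions of the error that vanish only at zero, the amplitude-independent cost is a re-centering constant, and one algorithm attains all of these constants at once. Two questions remain for the linear class: whether the ratio can be attained in time polynomial in the order $p$, and what the optimal ratio is for a fixed small $p$.

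## References

[1] S. S. Kozat and A. C. Singer, "Competitive prediction under additive noise," *IEEE Trans. Signal Process.*, vol. 57, no. 9, 2009.

[2] T. Moon and T. Weissman, "Universal FIR MMSE filtering," *IEEE Trans. Signal Process.*, vol. 57, no. 3, 2009.

[3] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge, U.K.: Cambridge Univ. Press, 2006.

[4] T. Weissman and N. Merhav, "Universal prediction of individual binary sequences in the presence of noise," *IEEE Trans. Inf. Theory*, vol. 47, no. 6, 2001.

[5] G. Gemelos, S. Sigurjonsson, and T. Weissman, "Universal minimax discrete denoising under channel uncertainty," *IEEE Trans. Inf. Theory*, vol. 52, no. 8, 2006.

[6] M. Frey, J. H. Manton, and J. Zhu, "Universal denoising without channel knowledge," arXiv:2607.28948, 2026.

[7] C. Wu, A. Grama, and W. Szpankowski, "Robust online classification: From estimation to denoising," arXiv:2309.01698, 2023.

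[8] N. Cesa-Bianchi, S. Shalev-Shwartz, and O. Shamir, "Online learning of noisy data," *IEEE Trans. Inf. Theory*, vol. 57, no. 12, 2011.

[9] V. Vovk, A. Takemura, and G. Shafer, "Defensive forecasting," in *Proc. AISTATS*, 2005.

[10] S. M. Kakade and D. P. Foster, "Deterministic calibration and Nash equilibrium," in *Proc. COLT*, 2004.

[11] A. Rustichini, "Minimizing regret: The general case," *Games Econ. Behav.*, vol. 29, 1999.

[12] V. Perchet, "Calibration and internal no-regret with random signals," in *Proc. ALT*, 2009.

[13] P. Gopalan, A. T. Kalai, O. Reingold, V. Sharan, and U. Wieder, "Omnipredictors," in *Proc. ITCS*, 2022.

[14] P. Okoroafor, R. Kleinberg, and M. P. Kim, "Near-optimal algorithms for omniprediction," in *Proc. FOCS*, 2025.

[15] L. J. Savage, "Elicitation of personal probabilities and expectations," *J. Amer. Statist. Assoc.*, vol. 66, 1971.

[16] A. Banerjee, X. Guo, and H. Wang, "On the optimality of conditional expectation as a Bregman predictor," *IEEE Trans. Inf. Theory*, vol. 51, no. 7, 2005.

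[17] C. Franchetti, "The norm of the minimal projection onto hyperplanes in $L^p[0,1]$ and the radial constant," *Boll. Un. Mat. Ital. B (7)*, vol. 4, 1990.

[18] I. Pinelis, "Optimal re-centering bounds, with applications to Rosenthal-type concentration of measure inequalities," in *High Dimensional Probability VI*. Basel: Birkhäuser, 2013.

[19] O. Bousquet, D. Kane, and S. Moran, "The optimal approximation factor in density estimation," in *Proc. COLT*, 2019.
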